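# Contracts for Signal Temporal Logic Come in Three Sizes: How Far Compositional Invariance Extends in Fully Coupled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A box is invariant for a continuous-time Lipschitz network exactly when each subsystem passes a test of its own. This paper determines how far that equivalence extends to other specifications when arbitrary local tests are allowed. We consider signal temporal logic formulas with polynomial predicates, and networks of two or more fully coupled subsystems on a box of dimension $n\ge3$. We count the bits on which the subsystems must agree so that local tests certify every $L$-Lipschitz network meeting the formula, for a fixed large speed bound and a fixed small disturbance margin. For every robustly satisfiable formula, this number is bounded, $\Theta(L^{n-1})$, or $\Theta(L^n)$. It is bounded exactly when robust satisfaction reduces to tangent cone conditions that each involve one subsystem. If it does not reduce to tangent cone conditions at all, the contract must be, up to a constant factor, as long as a table of the whole model. This already happens when the initial box is slightly smaller than the safe box.

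## I. Introduction

A specification of a dynamical system is a requirement on its trajectories. The simplest one is forward invariance, which a tangent cone condition on the boundary of the set decides [2]. Applications also involve deadlines, ordering and recurrence, and these are commonly written in signal temporal logic (STL) [13], [14]. For an interconnected system, one would like to verify such requirements without assembling the models of all subsystems.

Assume-guarantee contracts serve this purpose. They give sufficient conditions for invariance [3] and for STL tasks [4], and the subsystems can negotiate them [5]. Cherkaoui Dekkaki et al. [1] showed that, for products of suitably regular sets, local invariance conditions are also necessary. Product sets on manifolds are treated in [6], and [7] characterizes when local temporal specifications correctly decompose a global one. For concurrent programs, the union theorem of UNITY [9] is an equivalence of the same kind for "unless" properties, and properties preserved by composition are studied abstractly in [10]. Complete proof methods exist once auxiliary objects may depend on the system, such as assertions [11] or barrier functions [8].

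These works leave open whether the equivalence of [1] holds for other continuous-time specifications, perhaps with different local tests. They also do not say how much the subsystems must share when it fails. We know of no earlier lower bound of this kind.

Theorem IV.1 answers both questions for STL formulas with polynomial predicates, on fully coupled networks of dimension $n\ge3$ that meet the formula with a disturbance margin. Contracts of bounded size exist only when the formula amounts to forbidding the crossing of certain surfaces, each guarded by one subsystem. If a surface must be guarded jointly, the size is $\Theta(L^{n-1})$. In all other cases it is $\Theta(L^n)$. The lower bounds hold whatever the language of the contracts and the cost of the local tests. They use the fooling set method of communication complexity [12]. The main work is to construct fooling sets for an arbitrary formula, including formulas with deadlines and unbounded eventualities.

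Section II defines networks and contracts. Section III develops the geometric tools. Section IV proves the main result, and Section V applies it to the microgrid topology of [1].

**Notation.** The maximum norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and $|\cdot|$ is the Euclidean norm. Distances refer to the maximum norm, and $S^r:=S+r\mathbb B$. The contingent cone to $K$ at $x$ is $T_K(x)$. For a diffeomorphism $\Phi$ and a vector field $g$, we write $\Phi_*g:=(D\Phi\,g)\circ\Phi^{-1}$.

## II. Preliminaries

### A. Interconnected subsystems

Fix compact boxes $X_i\subset\mathbb R^{n_i}$, $i=1,\dots,N$, with nonempty interior. Put $X:=\prod_iX_i$ and $n:=\sum_in_i$.

**Assumption II.1.** $N\ge2$ and $n\ge3$.

A *subsystem* $\Sigma_i$ is a differential inclusion
$$\dot x_i\in F_i(x):=f_i(x)+b_i(x)\mathbb B ,$$
where $f_i:X\to\mathbb R^{n_i}$ and $b_i:X\to\mathbb R_{\ge0}$ are Lipschitz and $F_i(x)\subseteq T_{X_i}(x_i)$ for all $x\in X$. The last condition keeps solutions in $X$. A *network* is a tuple $\Sigma=(\Sigma_1,\dots,\Sigma_N)$, with velocity sets $F:=\prod_iF_i$. In the terms of [1], outputs are full states and all subsystems are neighbours.

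A vector field $g$ is identified with the network $f=g$, $b=0$. An *$\eta$-trajectory* of $g$ is a solution of $\|\dot x-g(x)\|\le\eta$.

### B. Temporal specifications

A *signal* is a continuous map $x:\mathbb R_{\ge0}\to X$. An STL formula $\varphi$ is built from finitely many predicates $\mu\ge0$ by Boolean connectives and until operators, with bounded or unbounded time intervals. Each $\mu$ is a nonconstant polynomial, and we list $-\mu$ as a predicate together with $\mu$.

We use the quantitative semantics $\varrho_\varphi$ of [14]. Only one property of it is needed. After negations are pushed to the predicates, $\varrho_\varphi(x)$ is obtained from the numbers $\mu(x(t))$ by nested infima and suprema, in a pattern that does not depend on $x$.

A signal *satisfies* $\varphi$ if $\varrho_\varphi(x)\ge0$, and *violates* it otherwise. A network satisfies $\varphi$ if all its trajectories, from all initial states, do. Initial conditions are written into the formula. For example, if $K$ is a box with nonempty interior, then $K\to\Box K$ says that trajectories starting in $\operatorname{int}K$ stay in $K$. By continuous dependence, this is forward invariance of $K$.

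A network has *margin* $\varepsilon$ if replacing each $b_i$ by $b_i+\varepsilon$ gives a network that satisfies $\varphi$. It is *robust* if it has a positive margin.

**Lemma II.2.** Let $x$ satisfy $\varphi$, let $y$ be a signal, and let $\varepsilon,\delta>0$. Suppose that for all predicates and all $t$,
$$\mu(x(t))\ge-\delta\ \Longrightarrow\ \mu(y(t))\ge-\varepsilon .\tag{1}$$
Then $\varrho_\varphi(y)\ge-\varepsilon$.

*Proof.* The implication "if the value for $x$ exceeds $-\delta$, then the value for $y$ is at least $-\varepsilon$" holds for predicates. It is preserved by infima and suprema. ∎

### C. Contracts

**Definition II.3.** A *contract* is a product $\mathcal C_1\times\dots\times\mathcal C_N$, where $\mathcal C_i$ is any set of subsystems for position $i$. It is *sound* if all its networks satisfy $\varphi$.

Let $\mathcal R(L,M)$ be the set of networks with margin $1/M$ whose maps $f_i,b_i$ are $L$-Lipschitz and bounded by $M$. The *contract size* $\operatorname{cs}_\varphi(L,M)$ is the binary logarithm of the least number of sound contracts that cover $\mathcal R(L,M)$.

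**Remark II.4.** Consider any proof method in which a string of assumptions and guarantees is chosen and each subsystem is then checked separately against it. Each string defines a contract. So does each transcript of a deterministic negotiation. Hence $\operatorname{cs}_\varphi$ bounds from below the number of bits such methods need. An equivalence as in [1] means that one contract suffices.

A *mixture* of two networks takes each subsystem from one of them. A family of networks is *fooling* if any two of its members have a mixture that violates $\varphi$. A sound contract contains at most one member of a fooling family. Therefore
$$\operatorname{cs}_\varphi(L,M)\ge\log_2\#\mathcal S\quad\text{for every fooling family }\mathcal S\subseteq\mathcal R(L,M).\tag{2}$$

## III. Walls and itineraries

Let $q$ be the product of the distinct irreducible factors of the predicates. Put $Z:=\{x\in X:q(x)=0\}$ and $\Omega:=\operatorname{int}X\setminus Z$. The connected components of $\Omega$ are called *chambers*.

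A *wall* is a connected component $W$ of $\{x\in Z\cap\operatorname{int}X:\nabla q(x)\ne0\}$, together with one of the two normal fields $\nu=\pm\nabla q$. It leads from the chamber behind it to the chamber ahead of it. Each predicate has constant sign, possibly zero, on each wall, and constant nonzero sign on each chamber.

We use three standard facts of real algebraic geometry [15], [16].

- There are finitely many chambers and walls.
- The singular set $\{q=0,\ \nabla q=0\}$ has dimension at most $n-2$, because $q$ is square-free.
- The set $Z$ has a $\delta$-dense subset of $O(\delta^{-(n-1)})$ points.

**Definition III.1.** A network *respects* a wall $W$ if
$$\langle\nu(x),v\rangle\le0\qquad\text{for all }x\in W,\ v\in F(x),\tag{3}$$
and *crosses* it otherwise. The wall is *local* if $\nu$ is supported in the coordinates of one fixed subsystem. A set of walls is *sufficient* if every network that respects them satisfies $\varphi$.

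We call $\varphi$ an *invariance formula* if every robust network respects a sufficient set of walls. We call it a *local invariance formula* if every robust network respects a sufficient set of local walls.

Condition (3) is the tangent cone condition for the region behind $W$. For a local wall it constrains one subsystem only. The definition is slightly broader than invariance of a single set: the walls need not enclose a region, and there may be finitely many alternative sufficient sets.

The first lemma records changes that a formula cannot detect.

**Lemma III.2.**

1. Let $E\subset\Omega$ be compact. Suppose that at each time two signals either coincide or lie in $E$ and in the same chamber. Then both satisfy $\varphi$ or both violate it.
2. Let $\Phi$ be a smooth diffeomorphism of $X$ that preserves the signs of the predicates and is the identity near $\partial X$. If a vector field $g$ has margin $\eta$, then $\Phi_*g$ has margin $\eta/\sup\|D\Phi^{-1}\|$.
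3. For every robust network $\Sigma$, some robust smooth vector field with finitely many zeros crosses all the walls that $\Sigma$ crosses.

*Proof.* For 1, implication (1) holds in both directions whenever $\delta<\varepsilon$ and $\delta<\min_E|\mu|$ for all $\mu$. Let $\varepsilon\to0$.

For 2, if $y$ is a perturbed trajectory of $\Phi_*g$ within the stated margin, then $x=\Phi^{-1}\circ y$ is an $\eta$-trajectory of $g$. By compactness of $X$, each $\varepsilon$ has a $\delta$ for which (1) holds.

For 3, choose on each crossed wall a point $p$ and a velocity $v\in F(p)$ contradicting (3). By continuity the points can be taken distinct. Some Lipschitz selection of $F$ takes these values. Approximate it uniformly by a smooth field having $0$ as a regular value. ∎

Next we replace an arbitrary violating trajectory by a discrete object.

**Definition III.3.** An *itinerary* with dwell time $\tau>0$ is a finite or infinite sequence of chambers $D_0,D_1,\dots$, walls $W_k$ leading from $D_{k-1}$ to $D_k$, and times $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k\ge\tau$. A last chamber is occupied forever.

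A *gate* for a wall $W$ is a curve $\gamma_W:[-\sigma,\sigma]\to\operatorname{int}X$ that meets $Z$ only at time $0$, when it passes through $W$ in the direction of $\nu$.

A signal *follows* the itinerary if there are $\sigma\in(0,\tau/2)$, one gate for each wall used, and a compact $E\subset\Omega$ such that:

- $x(t)=\gamma_{W_k}(t-t_k)$ whenever $k\ge1$ and $|t-t_k|\le\sigma$;
- $x(t)\in E\cap D_k$ at all other times of $[t_k,t_{k+1}]$.

**Proposition III.4.** If a network violates $\varphi$, then there is an itinerary, using only walls that this network crosses, such that every signal following it violates $\varphi$.

*Proof.* Let $y$ be a trajectory with $\varrho_\varphi(y)<-\varepsilon<0$, and let $v$ bound the speed of the network. Choose $s>0$ so that every predicate varies by at most $\varepsilon$ over distances $(3v+1)s$ in $X$. Let $B_j$ be the closed ball of radius $(v+1)s$ about $y(js)$.

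We claim that there are chambers $D^0,D^1,\dots$ such that $D^j$ meets $B_j$, and $D^{j+1}$ can be reached from $D^j$ through crossed walls that meet $B_j$. By König's lemma, it suffices to find such a sequence of each finite length $J$.

Write $\dot y_i=f_i(y)+b_i(y)w_i(t)$ with $w$ measurable and $\|w\|\le1$. Extend $f$ and $b$ to bounded Lipschitz maps on $\mathbb R^n$, and let $\phi_t$ be the flow for this input. Each $\phi_t$ is a bi-Lipschitz homeomorphism that maps $X$ into $X$, hence $\operatorname{int}X$ into $\operatorname{int}X$.

The map $(t,p)\mapsto\phi_t^{-1}(p)$ is Lipschitz for $t\in[0,Js]$. So the initial states whose trajectories meet the singular set in this time form a set of dimension at most $n-1$. The sets $\phi_{js}^{-1}(Z)$ are also null. Hence some trajectory $z$ stays within $s$ of $y$ on $[0,Js]$, lies in $\operatorname{int}X$, avoids the singular set, and has $z(js)\in\Omega$ for $j\le J$. Let $D^j$ be the chamber of $z(js)$.

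During $[js,(j+1)s]$, $z$ stays in $B_j$. Let $U$ be the union of the chambers reachable from $D^j$ through crossed walls meeting $B_j$. If $z$ left $\operatorname{cl}U$ during this interval, it would do so at a point of a wall leading out of $U$. By the definition of $U$, this wall is respected. Choose the sign of $q$ so that $\nu=\nabla q$. Near that point, (3) and the Lipschitz property give $\frac{d}{dt}q(z)\le\text{const}\cdot q(z)$ whenever $q(z)>0$. Gronwall's inequality then forbids the exit. Thus $D^{j+1}\subseteq U$, which proves the claim.

Let $m$ be the number of chambers. Join $D^j$ to $D^{j+1}$ by fewer than $m$ such walls, and schedule them inside $(js,(j+1)s)$ at distinct multiples of $\tau:=s/m$. This defines the itinerary.

Let $x$ follow it. There are finitely many gates and $E$ is compact. Hence, for small $\delta$, the inequality $\mu(x(t))\ge-\delta$ implies one of the following:

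- $\mu$ is positive on the chamber scheduled at time $t$;
- $\mu$ vanishes on some $W_k$ with $|t-t_k|\le s$.

In both cases $y(t)$ is within $(3v+1)s$ of a point of $X$ where $\mu\ge0$, so (1) holds. By Lemma II.2, $x$ violates $\varphi$. ∎

We now give robust networks a normal form. Let $x^1$ be a scalar coordinate of subsystem 1, let $x^2$ be one of subsystem 2, and let $x^3$ be any other scalar coordinate. Let $e^1,e^2,e^3$ be the corresponding unit vectors.

**Proposition III.5.** Let $\Sigma$ be robust and let $\tau>0$. There are a smooth vector field $g$, positive numbers $\lambda$, $R$, $\eta\le\lambda/8$ and $\sigma\le\tau/4$, and a set $S$ consisting of one segment parallel to $e^3$ in each chamber, such that:

1. $g$ has margin $4\eta$;
2. $S^{2R}\subset\Omega$, and $g=\lambda(e^1+e^2)$ on $S^{2R}$;
3. every wall crossed by $\Sigma$ has a gate of duration $2\sigma$ that is a trajectory of $g$ and meets $S$ exactly at its two endpoints, which we call *ports*.

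*Proof.* Start from the field $g$ of Lemma III.2.3. Short pieces of its trajectories give pairwise disjoint gates.

In each chamber choose a smooth embedded arc $\alpha$ through all gate endpoints in that chamber, not tangent to $g$ at those points. Perturb it elsewhere so that it avoids the zeros of $g$, avoids the rest of the gates, and is nowhere tangent to $g$. These events have codimension at least $n-1\ge2$, so the transversality theorem [17, Ch. 3] allows this.

Complete $\alpha'$ and $g$ to a frame along $\alpha$ by fields $v_1,\dots,v_{n-2}$, and let $\phi^g_s$ be the flow of $g$. After extending $\alpha$ slightly, the map
$$\Psi(u,s,y):=\phi_s^g\Big(\alpha(u)+\sum_ky_kv_k(u)\Big)$$
embeds a thin ellipsoid around the parameter segment in the chamber. It sends $\partial_s$ to $g$. For small $\lambda$, common to all chambers, the same ellipsoid has an equally oriented affine embedding $\Lambda$ in the chamber that sends $\partial_u$ to $\lambda e^3$ and $\partial_s$ to $\lambda(e^1+e^2)$.

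The disc theorem [17, Ch. 8] states that two equally oriented smooth embeddings of a closed $n$-ball in a connected open subset of $\mathbb R^n$ differ by a compactly supported diffeomorphism of that subset. We thus obtain $\Phi$, compactly supported in $\Omega$, with $\Phi\circ\Psi=\Lambda$ in every chamber. Replace $g$ by $\Phi_*g$, apply Lemma III.2.2, and take $R$ and $\eta$ small. ∎

Fix such a normal form and put $d:=\eta R/(8\lambda)$. A *visit* of a signal is a maximal time interval spent in $\operatorname{int}S^R$.

**Definition III.6.** A signal is *$\eta'$-loitering* if it is an $\eta'$-trajectory of $g$, except on at most one closed interval in each visit. On that interval, which may be unbounded, it stays within distance $d$ of a single point of $S$.

**Lemma III.7.** Let $x$ be $\eta'$-loitering, with $\eta'\le3\eta$. On each exceptional interval, prescribe any path that stays within $d$ of the same point of $S$. Then some signal has the prescribed pieces, is an $(\eta'+\eta)$-trajectory elsewhere, and satisfies $\varphi$ if and only if $x$ does.

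*Proof.* Consider the part of a visit before its exceptional interval. If the visit starts at time $0$, translate this part to match the new piece. It stays in $S^{2R}$, where $g$ is constant.

Otherwise this part starts on $\partial S^R$ and has speed at most $2\lambda$, so it lasts at least $R/(4\lambda)$. Replace it by uniform straight motion to the new endpoint, which has moved by at most $2d$. The new velocity differs from the old mean velocity by at most $8d\lambda/R=\eta$.

After a bounded exceptional interval the visit ends in finite time, because $\dot x^1\ge\lambda-3\eta>0$. Straighten this last part in the same way. Lemma III.2.1 applies with $E=S^{2R}$. ∎

## IV. Compositional specifications

**Theorem IV.1.** Let Assumption II.1 hold, and let $\varphi$ be an STL formula with polynomial predicates that has a robust network. There is $M_0$ such that, for each fixed $M\ge M_0$ and as $L\to\infty$:

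- **(a)** if $\varphi$ is a local invariance formula, then $\operatorname{cs}_\varphi(L,M)=O(1)$;
- **(b)** if $\varphi$ is an invariance formula but not a local one, then $\operatorname{cs}_\varphi(L,M)=\Theta(L^{n-1})$;
- **(c)** otherwise, $\operatorname{cs}_\varphi(L,M)=\Theta(L^n)$.

In particular, finitely many sound contracts cover all robust networks if and only if $\varphi$ is a local invariance formula.

*Proof.* Step 1 gives the upper bounds and Step 2 the lower bound in (b). Steps 3 and 4 treat the two cases of the lower bound in (c).

Each lower bound uses a fooling family with $2^{\Theta(\ell^{-k})}$ members, where $\ell\to0$ and $k\in\{n-1,n\}$. The members have Lipschitz constants $O(1/\ell)$, and their speed bound and margin do not depend on $\ell$. Taking $\ell$ of order $1/L$ in (2) gives the claim.

**Step 1: upper bounds.** A sufficient set of local walls defines a sound contract, in which each subsystem checks (3) on its own walls. There are finitely many such sets. This proves (a), with contracts independent of $L$ and $M$.

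For (c), take a $1/(16ML)$-dense subset of $X$ with $O(L^n)$ points. The *table* of a subsystem lists $f_i$ and $b_i$ at these points, rounded down to multiples of $1/(8M)$. There are $2^{O(L^n)}$ tuples of tables.

For each tuple that comes from some $\Sigma\in\mathcal R(L,M)$, form the contract of all $L$-Lipschitz subsystems having those tables. Their maps $f_i$ and $b_i$ are within $1/(4M)$ of those of $\Sigma$. So every network in the contract has velocity sets
$$F'(x)\subseteq F(x)+\tfrac1{2M}\mathbb B ,\tag{4}$$
and the contract is sound.

For (b), tabulate only on a dense subset of $Z$, which needs $O(L^{n-1})$ points. Then (4) holds on $Z$. The network on its right-hand side is robust, so it respects a sufficient set of walls. Hence so does $F'$.

**Step 2: the lower bound in (b).** Among the robust networks that respect no sufficient set of local walls, choose one whose set $\mathcal W$ of respected walls is minimal. No robust network can respect only a proper subset of $\mathcal W$. Since $\varphi$ is an invariance formula, $\mathcal W$ is sufficient, so it contains a wall $W$ that is not local. Choose the sign of $q$ so that $\nu=\nabla q$ on $W$.

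Take $g$ from Lemma III.2.3. By minimality, $g$ respects exactly $\mathcal W$, even after a small disturbance is added. Therefore $a:=\langle\nabla q,g\rangle<0$ on $W$. On each wall outside $\mathcal W$, mark a point where $g$ contradicts (3).

Since $W$ is connected and not local, two blocks $\nabla_iq$ and $\nabla_jq$ are nonzero near some unmarked point of $W$. Regard them as vectors of $\mathbb R^n$ and put
$$\zeta:=\frac{\nabla_iq}{|\nabla_iq|^2}-\frac{\nabla_jq}{|\nabla_jq|^2},\qquad\text{so that }\langle\nabla q,\zeta\rangle=0 .$$
In this neighbourhood, away from the marked points, choose $\Theta(\ell^{-(n-1)})$ points $p_k\in W$ at mutual distances greater than $2\ell$. Let $\beta$ be smooth, supported in $\mathbb B$, with $\beta(0)=1$. For a word $\theta$ of signs $\pm1$, let $\Phi_\theta$ be the time-one flow of
$$\xi_\theta(x):=q(x)\,\zeta(x)\sum_k\theta_k\,\beta\big((x-p_k)/\ell\big).$$

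This field vanishes on $Z$, so $\Phi_\theta$ preserves the signs of the predicates. On its support $q=O(\ell)$, so $D\xi_\theta=O(1)$ and $D^2\xi_\theta=O(1/\ell)$. The same bounds hold for $\Phi_\theta^{\pm1}$. Thus the fields $g^\theta:=(\Phi_\theta)_*g$ are uniformly bounded and $O(1/\ell)$-Lipschitz. By Lemma III.2.2 they have a common margin $2\varepsilon$. Let $\Sigma^\theta$ have $f=g^\theta$ and $b_1=\dots=b_N=\varepsilon$.

The matrix $D\xi_\theta(p_k)=\theta_k\zeta\nabla q^\top$ has square zero. Hence $g^\theta=g+\theta_ka\zeta$ at $p_k$. Given two different words, name them so that $\theta_k=-1$ and $\theta'_k=1$ for some $k$. Take subsystem $i$ from $\Sigma^\theta$ and the others from $\Sigma^{\theta'}$. The drift $\hat g$ of this mixture has
$$\langle\nabla q,\hat g\rangle=a-a-a>0\quad\text{at }p_k .$$
So $\hat g$ crosses $W$ and every wall outside $\mathcal W$. If the mixture satisfied $\varphi$, then $\hat g$ would be robust, contradicting minimality. The family is therefore fooling.

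**Step 3: the lower bound in (c) when loitering can violate $\varphi$.** Since $\varphi$ is not an invariance formula, there are a robust network $\Sigma$ and a violating network that crosses only walls crossed by $\Sigma$. Proposition III.4 gives an itinerary $\mathcal I$ through these walls, with some dwell time $\tau$, all of whose followers violate $\varphi$. Take the normal form of Proposition III.5 for $\Sigma$ and $\tau$.

Near each segment of $S$, use coordinates with origin on that segment, and put $h:=x^1+x^2$. Then $|h|\le2r$ on $S^r$.

In this step, suppose that some $\eta$-loitering signal violates $\varphi$. Fix $r:=d/40$. Along each segment, place points at spacing $2r$, and consider the cubes of radius $r$ about them. In each cube place the same array of $\Theta(\ell^{-n})$ bump functions. They have disjoint supports, values in $[0,1]$, maximum $1$, and Lipschitz constant $O(1/\ell)$.

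A word $\theta$ assigns each position of the array to subsystem 1 or subsystem 2. Let $\beta_i$ be the sum, over all cubes, of the bumps assigned to $i$, with $\beta_i=0$ for $i>2$. Define $\Sigma^\theta$ by
$$f_i:=(1-\beta_i/2)\,g_i,\qquad b_i:=2\eta+\lambda\beta_i/2 .$$
Then $F_i\supseteq g_i+2\eta\mathbb B$ everywhere, and $0\in F_i$ where $\beta_i=1$.

*Each $\Sigma^\theta$ has margin $\eta$.* Add $\eta$ to every $b_i$. Since $\beta_1+\beta_2\le1$, trajectories in $S^R$ have
$$\dot h\ge\lambda-6\eta\ge\lambda/4,\qquad\|\dot x\|\le2\lambda .$$
Within a visit, the interval from the first to the last time in $S^r$ thus has length at most $16r/\lambda$. On it, the trajectory stays within $33r\le d$ of one point of $S$. So does the straight motion with velocity $g$ from the same starting point. Substitute this motion using Lemma III.7. The result is a $4\eta$-trajectory of $g$, which satisfies $\varphi$. Hence the original trajectory does too.

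*The family is fooling.* Given two different words, name them so that $\theta$ assigns some position to subsystem 1 and $\theta'$ assigns it to subsystem 2. Take subsystem 1 from $\Sigma^\theta$ and the others from $\Sigma^{\theta'}$.

This mixture can rest at the peak of that bump in every cube, and every point of $S$ is within $3r\le d$ of such a peak. Take the violating $\eta$-loitering signal, and use Lemma III.7 to replace each exceptional piece by a rest at a peak. The result is a violating trajectory of the mixture.

**Step 4: the lower bound in (c) when all $\eta$-loitering signals satisfy $\varphi$.** Keep $\mathcal I$ and the normal form. We surround $S$ by a tube of free motion, interrupted by barriers whose shape encodes a word. Each network can only loiter, but a mixture of two networks can pass every barrier.

*The barriers.* Let $r>0$ be small. Near each segment, cut space by the planes $x^3\in r\mathbb Z$, omitting those at distance less than $r$ from a port. The resulting slabs have widths between $r$ and $3r$. Colour them alternately black and white.

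Take the grid of side $\ell=r/(8k)$, where $k\to\infty$. About each point where a cutting plane meets $S$, consider the cube $Q$ of radius $r/4$. Index its grid cells by $(j_1,\dots,j_n)\in\{0,\dots,4k-1\}^n$, where $j_1,j_2,j_3$ refer to $x^1,x^2,x^3$. Recolour these cells as follows:

- a cell with $j_1$ odd is black;
- a cell with $j_1$ even and $j_2$ odd is white;
- a cell with $j_1$ and $j_2$ even is a *site*, and is coloured by a word $\theta$.

There are $(4k)^n/4$ sites, and the same word is used in every $Q$.

Let $V$ be the convolution of the indicator of the black set with a fixed smooth probability kernel, rescaled to be supported in $(\ell/4)\mathbb B$. After rescaling, the restriction of $V$ to a closed grid cell is one of finitely many smooth functions. By Sard's theorem they have a common regular value $c\in(0,1)$. So there are constants $c_0,c_1>0$, independent of $r$, $\ell$ and $\theta$, with
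$$\ell|\nabla V|\ge c_0\ \text{ on }\{V=c\},\qquad \ell|\nabla V|\le c_1\ \text{ everywhere}.$$
Outside $S^{r/2}$, $V$ depends only on $x^3$. On the middle planes of the slabs it is alternately $1$ and $0$.

*The networks.* Put
$$A:=2\sqrt n\,\lambda/c_0,\qquad v_0:=2\lambda+Ac_1,\qquad\kappa:=2+4v_0/\lambda .$$
Choose three Lipschitz functions with values in $[0,1]$:

- $\chi$ equals $1$ on $S^{r/2}$ and $0$ outside $S^r$;
- $\tilde\chi$ equals $1$ on $S^{\kappa r}$ and $0$ outside $S^{2\kappa r}$;
- $\omega$ has $\omega(0)=\omega(1)=1$ and $\omega(c)=0$.

For a constant $b_0\ge\lambda$ to be fixed later, define $\Sigma^\theta$ by
$$f:=(1-\chi)\,g+A\,\tilde\chi\,\ell\nabla V,\qquad b_i:=b_0\,\chi\,\omega(V).\tag{5}$$
For fixed $r$ and $b_0$, these maps are uniformly bounded and $O(1/\ell)$-Lipschitz.

*Each $\Sigma^\theta$ has margin $\eta$.* Add $\eta$ to every $b_i$, and consider a visit of a trajectory. Outside $S^r$, the gradient of $V$ is parallel to $e^3$, so $\dot h\ge\lambda$ and $\|\dot x\|\le v_0$. An excursion from $S^r$ back to $S^r$ within the visit therefore lasts at most $4r/\lambda$. Hence the trajectory stays in $\operatorname{int}S^{\kappa r}$ between its first and last times in $S^r$. The last time may be infinite.

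On $S^{\kappa r}\cap\{V=c\}$, every admissible velocity $v$ has
$$\langle\nabla V,v\rangle\ge|\nabla V|\big(Ac_0-\sqrt n(\lambda+\eta)\big)>0 .$$
During that period the trajectory thus cannot leave $\{V\ge c\}$. It cannot pass three consecutive middle planes in order, so $x^3$ varies by at most $9r$.

Now consider the interval from the first to the last time of the visit in $S^{2\kappa r}$. Apart from the period just treated, it consists of at most two pieces outside $S^r$. Each lasts at most $8\kappa r/\lambda$, because $\dot h\ge\lambda$. On the whole interval, the trajectory therefore stays within $Cr$ of one point of $S$, where $C$ does not depend on $r$, $\ell$, $\theta$ or $b_0$.

Fix $r$ with $Cr\le d$ and $2\kappa r\le d$. Then every trajectory is $\eta$-loitering, and so satisfies $\varphi$. Take $r$ small enough also that the gates meet $S^{2\kappa r}$ only in their straight end pieces.

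*The family is fooling.* Given two different words, name them so that some site is black in $\theta$ and white in $\theta'$. Take subsystem 1 from $\Sigma^\theta$ and the others from $\Sigma^{\theta'}$.

At points of $S^{r/2}$ near which both functions $V$ are identically $0$ or $1$, the mixture has velocity set $b_0\mathbb B$. Near the segment joining the centres of two adjacent cells, $V$ depends only on the colours of those two cells. Consider two such segments at the chosen site.

- *From the site to its neighbour in direction $e^1$, which is black.* In $\theta$ both cells are black, so subsystem 1 has velocity set $b_0\mathbb B$. In $\theta'$ the gradient of $V$ is parallel to $e^1$, so by (5) the other subsystems can rest.
- *From the site to its neighbour in direction $e^2$, which is white.* In $\theta'$ both cells are white, so subsystems $2,\dots,N$ have velocity set $b_0\mathbb B$. In $\theta$ the gradient of $V$ is parallel to $e^2$, so subsystem 1 can rest.

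The mixture can thus travel along both segments, in either direction, at speed $b_0$.

The black neighbour lies in a column of cells parallel to $e^3$ that are black for every word. This column opens into the black slab adjacent to $Q$. In the same way, the white neighbour is joined to the white slab. So the mixture can pass each cutting plane between ports, in either direction, along a path of length $O(r)$. It can therefore move between any two ports of a segment along a path whose length is bounded independently of $\ell$ and of the words. Fix $b_0$ so that this takes at most $\tau/2$.

The mixture can rest at every port, and at some point of each segment. It can also run along each gate. Indeed, outside $S^{2\kappa r}$ the dynamics are those of $g$. On the straight end pieces, $x^3$ is at distance at least $r$ from the cutting planes, so $F=(1-\chi)g+b_0\chi\mathbb B$, which contains $g$.

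Gates last $2\sigma\le\tau/2$. By alternating transfers, rests and gates, the mixture follows $\mathcal I$, and so violates $\varphi$. This completes the proof. ∎

All three cases occur among familiar specifications.

**Corollary IV.2.** Let Assumption II.1 hold. Let $K$ and $K'$ be boxes with nonempty interior, with $K\subset\operatorname{int}K'$ and $K'\subset\operatorname{int}X$. Let $B\subset\operatorname{int}X$ be a Euclidean ball. For each sufficiently large fixed $M$, the contract sizes are as follows.

| Formula | Contract size |
|---|---|
| $K\to\Box K$ | $0$ |
| $B\to\Box B$ | $\Theta(L^{n-1})$ |
| $K\to\Box K'$ | $\Theta(L^n)$ |
| any formula that has a robust network and is violated by a constant signal | $\Theta(L^n)$ |

The last row includes $\Diamond K$, $\Diamond\Box K$, and $\Diamond_{[0,T]}K$ for $T>0$.

*Proof.* The first row is the equivalence of [1] for boxes.

For $B\to\Box B$, the only walls are the two orientations of the sphere, and neither is local. The formula holds exactly when the outward wall is respected. Some networks are robust and some violate it, so case (b) applies.

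For $K\to\Box K'$, choose a box $K''$ with $K\subset\operatorname{int}K''$ and $K''\subset\operatorname{int}K'$. Start from $\dot x=p-x$ with $p\in\operatorname{int}K$. Add a large disturbance near one point of each wall, away from $\partial K''\cup\partial X$. The box $K''$ remains robustly invariant, so the network is robust, yet it respects no wall. The empty set of walls is not sufficient, so case (c) applies.

For the last row, continuity gives a violating constant signal at some $p\in\Omega$. Multiply a robust network by a cutoff that vanishes at $p$ and equals $1$ outside a small ball in $\Omega$. The result respects the same walls and violates the formula, so case (c) applies. ∎

## V. Example

The microgrid of [1] has 100 scalar units on a ring, each connected to three neighbours on either side. Invariance of the voltage box $K'=[47.2,48.6]^{100}$ is verified there by two inequalities per unit.

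Keep this topology and let $X_i=[40,56]$. Allow each unit any Lipschitz dynamics, of the form in Section II, that depend on its own voltage and those of its neighbours. The formula $K'\to\Box K'$ still has a single contract. Now ask for less: the voltages must stay in $K'$ only when they start in $K=[47.3,48.5]^{100}$.

Four consecutive units are pairwise adjacent, so Corollary IV.2 applies to them with $n=4$. For a suitable $M$ and all large $L$, the proof of Theorem IV.1 gives a fooling family of at least $2^{cL^4}$ four-unit networks, with $c>0$.

Split the ring into 25 such groups, leave the groups uncoupled, and choose one member of the family for each group. Every choice satisfies $K\to\Box K'$ with the same margin. Two different choices differ on some group, where a mixture starts in the interior of its initial box and leaves its safe box. Starting the other groups in the interiors of their initial boxes gives a violation for the whole ring.

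Hence any sound method covering all robust networks of this class needs at least $25cL^4$ bits. For a ring of $N$ units, the bound is $\lfloor N/4\rfloor cL^4$. This concerns the class of networks on this topology. The particular linear model of [1] remains easy to verify.

## VI. Conclusion

For robustly satisfiable STL formulas with polynomial predicates, on fully coupled networks of dimension at least three, the size of contracts has exactly three possible growth rates. An equivalence with local tests, as in [1], is possible only for local invariance formulas, even if finitely many alternative tests are allowed. For a formula that is not an invariance formula, publishing the tabulated models is optimal up to a constant factor.

Two cases remain open. The first is $n=2$, where the general position argument of Proposition III.5 fails. The second is a sparse interconnection graph, where cliques give lower bounds as in Section V, but the exact exponent is not determined here.

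## References

[1] O. Cherkaoui Dekkaki, S. Belamfedel Alaoui, O. Reynaud, M. Maghenem, A. Iovine, and A. Saoud, "Invariance is compositional for continuous-time systems: From sleekness to Lebesgue density," arXiv:2609.36539, 2026.

[2] J.-P. Aubin, *Viability Theory*. Birkhäuser, 2009.

[3] A. Saoud, A. Girard, and L. Fribourg, "Assume-guarantee contracts for continuous-time systems," *Automatica*, vol. 134, 2021.

[4] S. Liu, A. Saoud, and D. V. Dimarogonas, "Controller synthesis of collaborative signal temporal logic tasks for multi-agent systems via assume-guarantee contracts," *IEEE Trans. Automatic Control*, 2025.

[5] X. Tan, A. Papachristodoulou, and D. V. Dimarogonas, "A contract negotiation scheme for safety verification of interconnected systems," arXiv:2311.03164, 2023.

[6] L. Georgiou, R. Drummond, and P. R. Baldivieso Monasterios, "Control invariance on manifolds through tangent bundle splitting," arXiv:2611.18339, 2026.

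[7] K. Kanno, K. Hoshino, and T. Hatanaka, "Contract-based decomposition of temporal logic specifications for networked systems under arbitrary partitions," arXiv:2609.23579, 2026.

[8] S. Ratschan, "Converse theorems for safety and barrier certificates," *IEEE Trans. Automatic Control*, vol. 63, 2018.

[9] K. M. Chandy and J. Misra, *Parallel Program Design: A Foundation*. Addison-Wesley, 1988.

[10] M. Charpentier and K. M. Chandy, "Theorems about composition," in *Mathematics of Program Construction*, 2000.

[11] K. S. Namjoshi and R. J. Trefler, "On the completeness of compositional reasoning methods," *ACM Trans. Computational Logic*, vol. 11, 2010.

[12] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[13] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," in *FORMATS/FTRTFT*, 2004.

[14] A. Donzé and O. Maler, "Robust satisfaction of temporal logic over real-valued signals," in *FORMATS*, 2010.

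[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[16] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[17] M. W. Hirsch, *Differential Topology*. Springer, 1976.
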